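# The Sample Complexity of Finite-State Dynamic Programming with Semi-Convex Q-Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate dynamic programming often handles vector-valued decisions by fitting a $Q$-function that is convex in the decision and unconstrained in the state. We study how many observations are needed to find an $\varepsilon$-optimal policy when the optimal $Q$-function has this shape. The problems have $H$ stages, $m$ states, bounded costs and decisions in a convex body in $\mathbb R^p$. Let $k=\min(p,m)$ and $L=H\log(2pmH/\varepsilon)$. We give an online algorithm that uses $(pmL)^C(CkL^3)^{H-1}\varepsilon^{-2}$ observations, although its running time is exponential. When $H\ge2$, $k\ge CL$ and $\varepsilon\le1/(40\sqrt k)$, we show that $(k/(CL))^{H-1}\varepsilon^{-2}$ observations are necessary in the worst case, even with a simulator, known transitions and convex one-stage costs. In this range, each stage multiplies the sample complexity by $\min(p,m)$, up to constants and powers of $L$.

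**Key words.** approximate dynamic programming; metamodeling; semi-convex functions; sample complexity; simulation optimization

**AMS subject classifications.** 90C39, 90C40, 90C25, 68Q32

## 1. Introduction

Dynamic programming chooses a decision $x$ in state $s$ at stage $h$ by solving

$$V_h(s)=\min_{x\in\mathcal X}Q_h(x\mid s),\qquad Q_h(x\mid s)=\mathbb E[Y+V_{h+1}(W)\mid h,s,x],\tag{1.1}$$

where $Y$ is the cost and $W$ is the next state. When $x$ is a long vector, such as a set of order quantities, the minimization requires structure. Hannah, Powell and Dunson [10] proposed metamodels that are *semi-convex*: convex in $x$ and unconstrained in $s$. They proved consistency for one stage and related their approach to $Q$-learning with vector-valued decisions. They left open how decisions should be sampled, especially online.

For one stage, adaptive sampling finds a near-optimal decision with polynomially many observations. With several stages, $Q_h$ cannot be sampled, because $V_{h+1}$ is unknown. Substituting an estimate of $V_{h+1}$ can destroy convexity, and errors may then grow as they pass backward through (1.1). The value of semi-convexity for sequential problems depends on how much of this growth is unavoidable.

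We answer this question for $m$ states, $H$ stages and bounded costs. Put $k=\min(p,m)$ and $L=H\log(2pmH/\varepsilon)$. The worst-case number $N$ of observations needed for an $\varepsilon$-optimal policy satisfies

$$\frac1{\varepsilon^2}\Big(\frac{k}{CL}\Big)^{H-1}\le N\le\frac{(pmL)^C}{\varepsilon^2}\big(CkL^3\big)^{H-1}.\tag{1.2}$$

The lower bound requires $H\ge2$, $k\ge CL$ and $\varepsilon\le1/(40\sqrt k)$. Both bounds hold with a simulator and with online episodes. Informally, an error grows by a factor of about $\sqrt k$ per stage, and offsetting this takes $k$ times as much data.

This paper makes three contributions: 1) a lower bound that applies to every metamodel and sampling rule, 2) a convex search method whose sensitivity to errors in $V_{h+1}$ is of order $\sqrt k$ up to logarithms, with no smoothness or curvature assumption, and 3) an online algorithm that attains the upper bound in (1.2). The algorithm controls observations only, and its running time is exponential. Section 2 reviews earlier work, Section 3 gives the method and the theorems, Section 4 derives consequences, and Section 5 lists open questions. Proofs are in the appendices.

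## 2. Related Literature

### 2.1. Structured value functions

Convex approximations used in dynamic programming include max-affine regression [4] and input convex neural networks [2]. For other function classes, a well-specified optimal $Q$-function is known to be insufficient. Weisz, Amortila and Szepesvári [15] proved an exponential lower bound when $Q$ is linear in known features, using exponentially many states and actions. Sam, Chen and Yu [13] proved a bound of order $4^H$ for low-rank $Q$ when certain entries cannot be queried. As in those papers, our lower bound uses a signal that decays geometrically across stages. It needs only $O(k)$ states and allows all queries.

### 2.2. Convex optimization with inexact values

Belloni, Liang, Narayanan and Rakhlin [5] minimize a convex function to accuracy $\varepsilon$ from values with errors of size $\varepsilon/p$. Backward induction with their method and a simulator costs a factor of order $p^2$ in observations per stage. Singer and Vondrák [14] and Risteski and Li [12] proved lower bounds by hiding the minimizer in a narrow cone, a device that we borrow. By [12], the tolerance $\varepsilon/p$ is essentially optimal for small $\varepsilon$ and arbitrary errors. We improve on it because errors in (1.1) enter only through the observed next state.

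Our search applies exponential weights to lower estimates of the objective, as in the bandit method of Bubeck, Lee and Eldan [6]. Gaussian integration by parts is also standard in bandit convex optimization; see [3]. We use the outlier removal theorem of Dunagan and Vempala [8], Gaussian tilts of the kind used in stochastic localization [9], and a growing set of exploration policies as in [1].

## 3. Semi-Convex Dynamic Programming

A problem has stages $1,\dots,H$, a set $\mathcal S$ of $m$ states and an initial state $s_1$. The joint law of $(Y,W)$ is unknown and depends only on $(h,s,x)$, measurably. Set $V_{H+1}=0$. We assume the following.

- **A1.** The known set $\mathcal X\subset\mathbb R^p$ is convex and compact, with nonempty interior.
- **A2.** Costs lie in $[0,1]$. The expected total cost of every policy, from every stage and state, is at most $1$.
- **A3.** Each $Q_h(\cdot\mid s)$ is continuous and convex.

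An observation is one pair $(Y,W)$. A *simulator* supplies an observation at any requested $(h,s,x)$. An *online* algorithm can only run episodes from $s_1$. The output is a deterministic policy $\pi$, which is $\varepsilon$-optimal if its expected cost $V_1^\pi(s_1)$ is at most $V_1(s_1)+\varepsilon$.

Let $N_{\rm sim}$ and $N_{\rm on}$ be the smallest observation budgets that guarantee an $\varepsilon$-optimal output with probability $2/3$, for every $\mathcal X$ and every problem satisfying A1–A3. A simulator can run episodes, so $N_{\rm sim}\le N_{\rm on}$. The letter $C$ denotes absolute constants that may change between occurrences.

### 3.1. Sampling designs

Fix an integer $\ell$ and an accuracy $\eta\in(0,1/2]$ with

$$\ell\ge C_0\log(2pm/\eta),\tag{3.1}$$

where $C_0$ is a large absolute constant. We write "poly" for a quantity at most $(pm\ell)^C$, with $C$ independent of $C_0$.

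By John's theorem, we can choose coordinates in which $\mathcal X$ contains a ball of radius $\sqrt p/\eta$ and lies in $[0,2^\ell]^p$. Let $\mathcal G=\mathcal X\cap\mathbb Z^p$. If $x^*$ minimizes a convex $f:\mathcal X\to[0,1]$, then $(1-\eta)x^*+\eta\mathcal X$ contains a lattice point. Hence $\min_{\mathcal G}f\le\min f+\eta$.

A *candidate* is a pair $c=(x,\theta)$ in

$$\mathcal K=\mathcal G\times\{0,2^{-\ell},2\cdot2^{-\ell},\dots,1\}^{\mathcal S}.$$

It guesses both a good decision and the position of each $V_{h+1}(w)$ within a confidence interval. The next lemma lets one query evaluate many candidates at once.

**Lemma 3.1.** *Let $\nu$ be a positive probability distribution on $\mathcal K$. There are a set $\mathcal K'$ with $\nu(\mathcal K')\ge1/2$, a random point $Z\in\mathcal X$ and random weights $(r_c)_{c\in\mathcal K'}$ with the following properties. Write $\langle\cdot\rangle$ for the average over candidates under $\nu(\cdot\mid\mathcal K')$. For every continuous convex $f:\mathcal X\to[0,1]$ and every $c=(x,\theta)\in\mathcal K'$,*

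$$\mathbb E[r_cf(Z)]\le f(x)+\eta,\qquad \mathbb E[\langle r\rangle f(Z)]\ge f(\langle x\rangle)-\eta.\tag{3.2}$$

*Moreover, for all $c\in\mathcal K'$ and $w\in\mathcal S$,*

$$|r_c|\le B,\qquad |\langle r\rangle|\le A_0,\qquad|\langle r\theta_w\rangle|\le A_0,\tag{3.3}$$

*where $A_0=C\sqrt k\,\ell^{3/2}$ and $1\le B\le{\rm poly}$ do not depend on $\nu$.*

The last bound is the important one. Individual weights can be large, but their average against any coordinate of $\theta$ is only of order $\sqrt k$, up to logarithms.

### 3.2. One-stage search

Fix $(h,s)$ and put $f=Q_h(\cdot\mid s)$ and $V=V_{h+1}$. Suppose that we are given $\underline V,\overline V\in[0,1]^{\mathcal S}$, and let $\delta=\overline V-\underline V$.

An *$(A,\Gamma)$-routine* takes these vectors and any $\eta$ satisfying (3.1), and makes at most $\Gamma/\eta^2$ queries at $(h,s)$. It returns a decision $\hat x$, numbers $\underline y,\overline y$ and a distribution $q$ on $\mathcal X$. Whenever $\underline V\le V\le\overline V$, we require that with probability at least $1-e^{-\ell/2}$,

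$$\underline y\le\min f,\qquad \overline y\ge\mathbb E[Y+\overline V(W)\mid\hat x],\qquad \overline y-\underline y\le20\eta+A\,\mathbb E_q\delta(W).\tag{3.4}$$

Under $\mathbb E_q$ the decision has law $q$. Thus $A$ is the factor by which uncertainty grows in one stage.

Let $U_\theta(w)=\underline V(w)+\theta_w\delta(w)$, and set

$$T=\big\lceil50B^2(\log|\mathcal K|+\ell)/\eta^2\big\rceil,\qquad \gamma=\frac{\sqrt{8\log|\mathcal K|/T}}{10B}.$$

**Test of a level $v\in[0,3]$**

1. **Initialize.** Let $\nu_1$ be uniform on $\mathcal K$. Perform steps 2 and 3 for $i=1,\dots,T$.
2. **Query.** Apply Lemma 3.1 to $\nu_i$, obtaining $\mathcal K_i'$ and the average $\langle\cdot\rangle_i$. Draw $(Z_i,r)$, query $Z_i$ and observe $(Y_i,W_i)$.
3. **Update.** Put $e_i(c)=r_c(Y_i+U_\theta(W_i))-v$ for $c\in\mathcal K_i'$, and $e_i(c)=0$ otherwise. Set $\nu_{i+1}(c)\propto\nu_i(c)\exp(-\gamma e_i(c))$.
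4. **Decide.** Accept if $\sum_i\sum_c\nu_i(c)e_i(c)\le2\eta T$. Let $x_v$ and $q_v$ be the averages of the points $\langle x\rangle_i$ and of the conditional laws of $Z_i$, with weights proportional to $\nu_i(\mathcal K_i')$.

The search tests $v=3$ and then bisects $[v_-,v_+]=[0,3]$ until its length is at most $\eta$. An accepted midpoint replaces $v_+$, and a rejected one replaces $v_-$. It returns $\hat x=x_{v_+}$ and $\underline y=v_--3\eta$. The value $\overline y$ is $\eta$ plus the mean of $Y+\overline V(W)$ over $\lceil2\ell/\eta^2\rceil$ new queries at $\hat x$. The distribution $q$ is the equal mixture of $q_{v_+}$ and a point mass at $\hat x$.

**Proposition 3.2.** *Under A1–A3, this search is an $(A,\Gamma)$-routine with $A=4A_0$ and $\Gamma\le{\rm poly}$.*

### 3.3. Online sampling

Given an $(A,\Gamma)$-routine, set

$$\kappa=\frac{\varepsilon^2}{2000\,mH^2A^{2H-2}},\qquad J=mH\ell,\qquad I=\lceil8J\Gamma/\kappa\rceil.$$

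Let $\mathcal E$ consist of $1/2,1/4,\dots$, ending with the first term that is at most $\sqrt{\kappa/J}$.

**Online semi-convex dynamic programming**

1. **Initialize.** Choose any policy $\pi^0$. In each phase $j=1,\dots,J$, put $\underline V_{H+1}=\overline V_{H+1}=0$ and perform steps 2 and 3 for $h=H,\dots,1$.
2. **Search.** For each $s$ and $\eta\in\mathcal E$, allot $I$ episodes to a new run of the routine with inputs $\underline V_{h+1},\overline V_{h+1}$. Each episode follows a policy drawn uniformly from $\pi^0,\dots,\pi^{j-1}$. If it reaches $s$ at stage $h$, it makes the run's next query.
3. **Record.** Among the completed runs at $(h,s)$, keep the one with the smallest $\eta$, denoted $\eta_h(s)$. Let $\underline V_h(s),\overline V_h(s)$ be $\underline y,\overline y$ clipped to $[0,1]$. Set $\hat\pi^j_h(s)=\hat x$, and let $\pi^j$ draw its decision from $q$. If no run completes, use the bounds $0$ and $1$, arbitrary decisions, and $\eta_h(s)=1$.
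4. **Select.** Return $\hat\pi^j$ from the phase with the smallest $\overline V_1(s_1)-\underline V_1(s_1)$.

**Proposition 3.3.** *Suppose that there is an $(A,\Gamma)$-routine with $A\ge1$, $\Gamma\ge\ell$ and $\ell\ge C_1\log(2pmHA^H/\varepsilon)$, where $\varepsilon\le1/2$ and $C_1$ is a large absolute constant. Then*

$$N_{\rm on}\le(mH\ell)^C\,\Gamma A^{2H-2}\varepsilon^{-2}.$$

### 3.4. Sample complexity

**Theorem 3.4.** *For all $p,m,H\ge1$ and $0<\varepsilon\le1/2$,*

$$N_{\rm on}\le\min\Big\{\frac{(pmL)^C}{\varepsilon^2}(CkL^3)^{H-1},\ \Big(\frac{2pmH}{\varepsilon}\Big)^{Ck}\Big\}.$$

**Theorem 3.5.** *Let $H\ge2$, $d=\min(p,\lfloor m/4\rfloor)\ge1$, $0<\rho\le1/32$ and $0<\varepsilon\le\rho/320$. Then*

$$N_{\rm sim}+1\ge\frac1{24}\min\big\{e^{d\rho^2/32},\ \varepsilon^{-2}(16\rho)^{-2(H-1)}\big\}.\tag{3.5}$$

*In particular, if $H\ge2$, $k\ge CL$ and $\varepsilon\le1/(40\sqrt k)$, then $N_{\rm sim}\ge\varepsilon^{-2}(k/(CL))^{H-1}$.*

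*These bounds hold even when $\mathcal X$ is the unit ball, the transition law is known and smooth, every mean one-stage cost is convex, each query also returns an exact subgradient of that cost, and only the last-stage cost is noisy.*

## 4. Consequences

### 4.1. The cost of a stage

**Corollary 4.1.** *Along any sequence with $k\to\infty$, $H\ge2$, $L=k^{o(1)}$ and $\varepsilon\le1/(40\sqrt k)$, both $N=N_{\rm sim}$ and $N=N_{\rm on}$ satisfy*

$$\log(\varepsilon^2N)=(1+o(1))(H-1)\log\min(p,m)+O(\log pm).$$

This follows by taking logarithms in (1.2). For example, take $m=p$, $\varepsilon=1/p$ and $H\ge2$ fixed. For large $p$ the sample complexity is $p^{H+O(1)}$, with an implied constant independent of $H$.

### 4.2. Long horizons

**Corollary 4.2.** *For $\varepsilon\le1/10240$ and all $p,m,H$, both sample complexities satisfy*

$$\frac{\min(p,m,H)}C-C\le\log(1+N)\le C\min(p,m,H)\log\frac{2pmH}\varepsilon.$$

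The upper bound follows from Theorem 3.4. The lower bound is (3.5) with $\rho=1/32$, and is trivial when $m<4$ or $H=1$. Thus polynomially many observations suffice when any one of $p,m,H$ is bounded, and exponentially many are needed when the three are proportional.

## 5. Conclusions and Future Directions

For finite-state problems with a fixed horizon, a semi-convex optimal $Q$-function makes the sample complexity polynomial in the decision dimension. When the number of states is comparable to that dimension, the degree of the polynomial is $H+O(1)$. No choice of metamodel or sampling rule avoids this growth in the worst case.

The hard problems have transitions that depend nonlinearly on the decision. The lower bound therefore does not cover exogenous states, as in the perishable inventory examples of [10], or convex programs with linear dynamics. It remains open whether the upper bound can be attained with running time polynomial in the number of observations, and what the growth per stage is for continuous state spaces.

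## Appendix A. Proof of Lemma 3.1

Call a quantity *negligible* if it is at most ${\rm poly}\cdot e^{-\ell/2}$. We choose $C_0$ so that each negligible quantity in these appendices is at most $\eta/10$. Suppose that a random variable has second moment at most poly. By Cauchy–Schwarz, setting it to zero on an event of probability at most ${\rm poly}\cdot e^{-\ell}$ changes its mean negligibly.

We use the following theorem of Dunagan and Vempala [8]. *For any distribution on integer vectors $y\in[-2^b,2^b]^n$, there is a set $S$ of probability at least $1/2$ such that, for every $a\in\mathbb R^n$,*

$$\max_{y\in S}(a\cdot y)^2\le Cn(b+\log2n)\,\mathbb E[(a\cdot y)^2\mid S].$$

Apply it to $(x,1)$ if $p\le m$, and to $(x,2^\ell\theta,1)$ if $m<p$. This gives $\mathcal K'$. On the affine hull of the retained vectors we obtain coordinates $y\in\mathbb R^n$, $n\le2p$, with

$$\langle y\rangle=0,\qquad\langle yy^T\rangle=I_n,\qquad|y|\le R:=C\sqrt{p\ell}.$$

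If $n=0$, take $Z=\langle x\rangle$ and $r_c=1$. Otherwise let $g\sim N(0,I_n)$. By [11, Lemma 1], each matrix $0\preceq M\preceq I_n$ satisfies

$$|g^TMg-\operatorname{tr}M|\le2\sqrt{n\ell}+2\ell\tag{A.1}$$

with probability at least $1-2e^{-\ell}$.

### Case 1: $p\le m$

Identify $x$ with $y$, and let $P\subset\mathcal X$ be the convex hull of the retained decisions. Put $\sigma=1/(32R\sqrt\ell)$ and $\xi=\sigma g$.

*Feasibility.* For a unit vector $a$, let $h_P(a)=\max_{x\in P}a\cdot x$. Since $\langle a\cdot x\rangle=0$ and $\langle(a\cdot x)^2\rangle=1$,

$$1/R\le\langle|a\cdot x|\rangle\le2h_P(a).$$

So $P$ contains the centered ball of radius $1/(2R)$.

For each retained $x$ we have $\mathbb P(|\xi\cdot x|>1/8)\le2e^{-8\ell}$, and hence $\mathbb E(|\xi\cdot x|-1/8)_+\le e^{-4\ell}$. By Markov's inequality, $\langle(|\xi\cdot x|-1/8)_+\rangle\le1/(8R^2)$ with probability at least $1-e^{-\ell}$. On that event, for all unit $a$,

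$$a\cdot\xi=\langle(a\cdot x)(\xi\cdot x)\rangle\le\frac{\langle|a\cdot x|\rangle}8+\frac1{8R}\le\frac{h_P(a)}2,$$

so $\xi\in P/2$.

*Weights.* Let $\hat f$ be the supremum of the supporting affine functions of $f|_P$ at points of $P/2$. Each such point is the center of a ball of radius $1/(4R)$ in $P$. Thus $\hat f$ is convex and $4R$-Lipschitz on $\mathbb R^n$. It is at most $f$ on $P$ and equals $f$ on $P/2$. Define

$$\tilde r_c=(1+\xi\cdot x)\big(1+n-|g|^2+g\cdot x/\sigma\big)-|x|^2+\xi\cdot x.$$

Gaussian integration by parts gives

$$\mathbb E[\tilde r_c\hat f(\xi)]=\mathbb E\big[(1+\xi\cdot x)\{\hat f(\xi)+\nabla\hat f(\xi)\cdot(x-\xi)\}\big].$$

The expression in braces is at most $f(x)$. The factor $1+\xi\cdot x$ has mean $1$ and is nonnegative outside an event of probability $2e^{-8\ell}$. Hence the expectation exceeds $f(x)$ by at most a negligible amount.

Direct expansion gives $\langle\tilde r\rangle=1$, and Jensen's inequality gives $\mathbb E\hat f(\xi)\ge f(0)=f(\langle x\rangle)$.

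*Bounds.* Put $b_w=\langle\theta_wx\rangle$ and $M_w=\langle\theta_wxx^T\rangle$. Then $|b_w|\le1$, $0\preceq M_w\preceq I_n$, and

$$\langle\tilde r\theta_w\rangle=(\langle\theta_w\rangle+\sigma g\cdot b_w)(1+n-|g|^2)+(\sigma+\sigma^{-1})\,g\cdot b_w+g^TM_wg-\operatorname{tr}M_w.$$

Consider the event that $\xi\in P/2$, that $|g\cdot b_w|\le\sqrt{2\ell}$ for every $w$, and that (A.1) holds for $I_n$ and every $M_w$. It has probability at least $1-Cme^{-\ell}$. On it, $|\langle\tilde r\theta_w\rangle|\le C\sqrt p\,\ell^{3/2}$ and $|\tilde r_c|\le{\rm poly}$ for all $w$ and $c$.

Set $(Z,r)=(\xi,\tilde r)$ on this event and $(Z,r)=(0,0)$ otherwise. Then (3.3) holds. The truncation changes the preceding expectations negligibly, which proves (3.2).

### Case 2: $m<p$

Write $\theta=\langle\theta\rangle+Dy$ and define

$$\phi=My,\qquad M=\frac1{8\sqrt\ell}\Big(\frac{I_n}{R^2}+\frac{D^TD}m\Big)^{1/2}.$$

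Since $|Dy|^2\le m$, we have $|\phi|^2\le1/(32\ell)$. Also $\langle\phi\rangle=0$ and $\langle\phi\phi^T\rangle\succeq I_n/(64\ell R^2)$. Both $x$ and $\theta$ are affine functions of $\phi$. Because $D^TD\preceq64m\ell M^2$,

$$\theta_w=\langle\theta_w\rangle+\beta_w\cdot\phi\quad\text{with}\quad|\beta_w|\le8\sqrt{m\ell}.\tag{A.2}$$

*The query point.* Let $\Lambda_c=\exp(g\cdot\phi_c-|\phi_c|^2/2)$, so that $\mathbb E\Lambda_c=1$. Define the tilted average $\langle\cdot\rangle_g=\langle\Lambda\,\cdot\rangle/\langle\Lambda\rangle$. Under it, let $\mu$ and $\Sigma$ be the mean and covariance of $\phi$, and put $Z=\langle x\rangle_g$. Thus $Z$ is the posterior mean decision after a very noisy observation of $\phi$.

The Jacobian of $\mu$ in $g$ is $\Sigma$. The derivative of $Z$ along the vector field

$$v_c=\Sigma^{-1}(\phi_c-\mu)$$

is therefore $x-Z$. The point $Z$ lies in the relative interior of the convex hull of the retained decisions, so $f\circ Z$ is locally Lipschitz. Convexity gives, almost everywhere,

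$$f(x)\ge f(Z)+v_c\cdot\nabla(f\circ Z).\tag{A.3}$$

*Weights.* Define

$$\tilde r_c=\Lambda_c+g\cdot(\Lambda_cv_c)-\operatorname{div}(\Lambda_cv_c).$$

To bound these weights, put $\Phi=\langle e^{|g\cdot\phi|}\rangle$. For a unit vector $a$ and $t=a\cdot(\phi-\mu)$, we have $|t|\le1$ and

$$(64\ell R^2)^{-2}\le\langle t^2\rangle^2\le\langle\Lambda t^2\rangle\langle t^2/\Lambda\rangle\le2\Phi^2\,a^T\Sigma a.$$

Hence $\|\Sigma^{-1}\|\le{\rm poly}\cdot\Phi^2$. The derivatives of $\Sigma$ are third central moments of $\phi$ and are bounded by $1$. It follows that

$$|\tilde r_c|+\Lambda_c|v_c|\le{\rm poly}\cdot(1+|g|)\,\Phi^4e^{|g\cdot\phi_c|}.\tag{A.4}$$

Each $g\cdot\phi_c$ has variance at most $1$. By Jensen's and Hölder's inequalities, the right side has second moment at most poly.

Multiply (A.3) by $\Lambda_c$ and a smooth compactly supported cutoff, and integrate by parts against the Gaussian density. The bound (A.4) lets the cutoff increase to $1$, giving

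$$\mathbb E[\tilde r_cf(Z)]\le f(x).$$

The definition of $v_c$ and (A.2) give $\langle\Lambda v\rangle=0$ and $\langle\Lambda\theta_wv\rangle=\langle\Lambda\rangle\beta_w$. Since $\nabla\langle\Lambda\rangle=\langle\Lambda\rangle\mu$, we obtain

$$\langle\tilde r\rangle=\langle\Lambda\rangle,\qquad\langle\tilde r\theta_w\rangle=\langle\Lambda\rangle\big(\langle\theta_w\rangle_g+\beta_w\cdot(g-\mu)\big).\tag{A.5}$$

Now $\mathbb E\langle\Lambda\rangle=1$ and $\mathbb E[\langle\Lambda\rangle Z]=\langle x\rangle$. Jensen's inequality gives $\mathbb E[\langle\tilde r\rangle f(Z)]\ge f(\langle x\rangle)$.

*Truncation.* Consider the event on which $|g|^2\le10p\ell$, $|g\cdot\beta_w|\le|\beta_w|\sqrt{2\ell}$ for every $w$, and

$$\big\langle e^{|g\cdot\phi|}\mathbf 1\{|g\cdot\phi|>1\}\big\rangle\le e^{-\ell}.\tag{A.6}$$

We have $\mathbb P(|g\cdot\phi_c|>1)\le2e^{-16\ell}$, so the left side of (A.6) has mean at most $Ce^{-8\ell}$. The event therefore has probability at least $1-Cme^{-\ell}$, and $\Phi\le3$ on it.

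Put $r_c=\tilde r_c$ if the event holds and $|g\cdot\phi_c|\le1$, and put $r_c=0$ otherwise. Expectations change negligibly, proving (3.2). By (A.4), $|r_c|\le{\rm poly}$. On the event, (A.4) and (A.6) show that truncation changes the averages in (A.5) negligibly. By (A.2), these averages are at most $C\sqrt m\,\ell$ in absolute value. This proves (3.3). $\square$

## Appendix B. Proof of Proposition 3.2

Choose $\theta^*\in[0,1]^{\mathcal S}$ with $U_{\theta^*}=V$. Choose a candidate $c^\circ=(x^\circ,\theta^\circ)$ with $f(x^\circ)\le\min f+\eta$ and $\|\theta^\circ-\theta^*\|_\infty\le2^{-\ell}$.

Consider one test. Put $\bar e_i=\sum_c\nu_i(c)e_i(c)$, and let $\mathbb E_i$ condition on the past before round $i$. Since $|e_i(c)|\le5B$, the exponential weights bound [7, Theorem 2.2] gives

$$\sum_i\bar e_i-\sum_ie_i(c^\circ)\le10B\sqrt{T\log|\mathcal K|/2}\le\eta T.$$

By the Azuma–Hoeffding inequality, with probability at least $1-2e^{-\ell}$,

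$$\sum_ie_i(c^\circ)\le\sum_i\mathbb E_ie_i(c^\circ)+\eta T,\qquad\sum_i\mathbb E_i\bar e_i\le\sum_i\bar e_i+\eta T.$$

We work on this event.

Suppose that $v\ge\min f+3\eta$. Then (3.2) and $B2^{-\ell}\le\eta$ give $\mathbb E_ie_i(c^\circ)\le0$ in every round. Hence $\sum_i\bar e_i\le2\eta T$, and the test accepts.

Now suppose that the test accepts, so that $\sum_i\mathbb E_i\bar e_i\le3\eta T$. Since $U_\theta(w)=V(w)+(\theta_w-\theta_w^*)\delta(w)$, the bounds (3.2) and (3.3) give

$$\mathbb E_i\bar e_i\ge\nu_i(\mathcal K_i')\big(f(\langle x\rangle_i)-\eta-2A_0\,\mathbb E_i\delta(W_i)-v\big).$$

Sum over $i$, divide by $\sum_i\nu_i(\mathcal K_i')\ge T/2$ and use convexity. This yields

$$f(x_v)\le v+7\eta+2A_0\,\mathbb E_{q_v}\delta(W).\tag{B.1}$$

There are at most $\ell$ tests. The final sample mean is within $\eta$ of its expectation with probability at least $1-2e^{-\ell}$. So all these events hold except with probability $(2\ell+2)e^{-\ell}\le e^{-\ell/2}$.

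On them, the level $3$ is accepted, and every rejected level is below $\min f+3\eta$. This gives the first claim of (3.4), and the second follows from the definition of $\overline y$. Finally, $v_+\le\underline y+4\eta$, so (B.1) gives

$$\overline y\le f(\hat x)+\mathbb E[\delta(W)\mid\hat x]+2\eta\le\underline y+13\eta+4A_0\,\mathbb E_q\delta(W).$$

Since $\log|\mathcal K|\le(p+m)\ell$, the number of queries is at most ${\rm poly}/\eta^2$. $\square$

## Appendix C. Proofs of Proposition 3.3 and Theorem 3.4

**Proof of Proposition 3.3.** For $C_1$ large, every $\eta\in\mathcal E$ satisfies (3.1), $|\mathcal E|\le\ell$, and $1+(J+1)/\kappa<2^\ell$. Let $o^j_h(s)$ be the probability that $\pi^j$ visits $s$ at stage $h$, and put $O^j=\sum_{i<j}o^i$.

*Accuracy attained.* Fix $(j,h,s)$, condition on the earlier phases, and write $O=O^j_h(s)$. If $O\ge4\kappa$, some $\eta\in\mathcal E$ lies between $\frac12\sqrt{\kappa/O}$ and $\sqrt{\kappa/O}$. Its run needs at most $4\Gamma O/\kappa$ queries. Its number of visits is binomial with mean $IO/j\ge8\Gamma O/\kappa$. By Chernoff's bound, it completes with probability at least $1-e^{-\ell}$. Then

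$$\eta_h(s)\le\sqrt{\frac{5\kappa}{O^j_h(s)+\kappa}}.\tag{C.1}$$

If $O<4\kappa$, this inequality is trivial.

By the Markov property, each answered query has the correct conditional law. There are at most $(mH\ell)^2$ runs. A union bound shows that, with probability at least $2/3$, (C.1) always holds and every completed run with valid inputs satisfies (3.4). We work on this event.

*Propagation.* Backward induction with (3.4) and A2 gives, in every phase,

$$\underline V_h\le V_h\le V_h^{\hat\pi^j}\le\overline V_h.$$

Iterating the last inequality of (3.4) along a trajectory of $\pi^j$ gives

$$\overline V_1(s_1)-\underline V_1(s_1)\le20\sum_{h=1}^HA^{h-1}\sum_so_h^j(s)\,\eta_h(s).\tag{C.2}$$

*A good phase.* Let $\Psi_j=\prod_{h,s}(1+O_h^j(s)/\kappa)$. This sequence is nondecreasing, with $\Psi_1\ge1$ and $\Psi_{J+1}<2^{\ell mH}=2^J$. It at least doubles in any phase where $o^j_h(s)>O^j_h(s)+\kappa$ for some $(h,s)$. Hence in some phase $o^j\le O^j+\kappa$ everywhere. In that phase, (C.1) gives

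$$\sum_so_h^j(s)\eta_h(s)\le\sum_s\sqrt{5\kappa\,o_h^j(s)}\le\sqrt{5\kappa m}.$$

The gap (C.2) is then at most $20HA^{H-1}\sqrt{5\kappa m}=\varepsilon$, so the selected policy is $\varepsilon$-optimal. The algorithm uses at most $(mH\ell)^2IH$ observations, which is within the stated bound. $\square$

**Proof of Theorem 3.4.** For the first bound, take $\ell=\lceil C_2L\rceil$ and the routine of Proposition 3.2. Since $H\log L\le2L$,

$$\log(2pmHA^H/\varepsilon)\le CL(1+\log C_2).$$

So Proposition 3.3 applies when $C_2$ is a large absolute constant. Substituting $A^2\le CkL^3$ and $\Gamma\le{\rm poly}$ gives the bound.

For the second bound, we build a routine with $A=1$. We first form a list containing a decision whose value is at most $\min f+14\eta$. If $p\le m$, the list is $\mathcal G$. If $m<p$, cover $[0,1]^{\mathcal S}$ by $2^{m\ell}$ boxes of side $2^{-\ell}$, run the search of Section 3.2 on each box, and list the returned decisions. One box contains $V$, and $4A_02^{-\ell}\le\eta$. By Appendix B, its decision qualifies except with probability $(2\ell+2)e^{-\ell}$.

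Next, estimate $\mathbb E[Y+\underline V(W)]$ and $\mathbb E[Y+\overline V(W)]$ to within $\eta$ at every listed decision, with total failure probability $e^{-\ell}$. Let $\hat x$ minimize the first estimate. Let $\underline y$ be that estimate minus $15\eta$, let $\overline y$ be the second estimate at $\hat x$ plus $\eta$, and let $q$ be the point mass at $\hat x$. Then (3.4) holds with $A=1$ and $\Gamma\le e^{Ck\ell}$. Apply Proposition 3.3 with $\ell=\lceil C_1\log(2pmH/\varepsilon)\rceil$. $\square$

## Appendix D. Proof of Theorem 3.5

The values at stage $h+1$ will encode the location of the minimizer at stage $h$. The depths of the minima at stage $h$ will encode the location at stage $h-1$, on a larger scale.

*A hidden minimum.* Let $\mathcal X$ be the unit ball and $u$ a unit vector. Put

$$\psi(x)=\sqrt{|x|^2+\rho^2},\qquad\varphi=\nabla\psi=x/\psi,\qquad t=2\rho^2,\qquad G_u=\psi-t\,u\cdot\varphi.$$

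Differentiation gives $\rho^2|y|^2/\psi^3\le D^2\psi[y,y]\le|y|^2/\psi$ and

$$D^2(u\cdot\varphi)[y,y]=-\frac{(\varphi\cdot u)\,D^2\psi[y,y]+2(\varphi\cdot y)\,D^2\psi[u,y]}\psi.$$

By Cauchy–Schwarz for the form $D^2\psi$, the right side is at most $(3/\rho)D^2\psi[y,y]$ in absolute value. Since $3t/\rho\le1$, both functions $\psi\pm t\,u\cdot\varphi$ are convex. Both are at least $3\rho/4$.

Let $T_u=\{z\in\mathcal X:|u\cdot\varphi(z)|\le\rho/4\}$. For $z\in T_u$ and $\alpha=u\cdot\varphi(z)$,

$$G_u(z)+\nabla G_u(z)\cdot(u-z)=\alpha\Big(1-\frac{t|z|^2}{\psi(z)^2}\Big)+\frac{\rho^2-t(1-\alpha^2)}{\psi(z)}\le\frac\rho4.\tag{D.1}$$

For $v\in[\rho/4,\rho/2]$, define the convex function

$$f_{u,v}(x)=\max\Big\{v,\ \sup_{z\in T_u}\big[G_u(z)+\nabla G_u(z)\cdot(x-z)\big]\Big\}.$$

It is at most $G_u$. At each point of $T_u$ it lies between $G_u$ and the tangent plane, so it has the same value and gradient as $G_u$. By (D.1), its minimum is $f_{u,v}(u)=v$. Every point of $T_u$ is suboptimal by at least $\rho/4$.

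*Transitions.* States are pairs $(e,a)$ with $e\in\{\pm e_1,\dots,\pm e_d\}$ and $a\in\{0,1\}$, where $e_j$ are the coordinate vectors. Any remaining states are unreachable copies of these. Given $x$, the two components of the next state are independent, with

$$\mathbb P(e'=\pm e_j)=\frac14\Big[(d^{-1/2}\pm\varphi_j(x))^2+\frac{1-\sum_{i\le d}\varphi_i(x)^2}d\Big],\qquad\mathbb P(a'=1)=1-\frac{\psi(x)}2.$$

The first probabilities sum to $1$, and the $j$th coordinate of $e'$ has mean $\varphi_j(x)/\sqrt d$.

*Costs.* Let $b_1,\dots,b_H$ be independent and uniform on $\{\pm1\}^d$. Put

$$u_h=(b_h/\sqrt d,0)\in\mathbb R^p,\qquad v_h(e)=\frac{3\rho}8-\frac\rho8\,b_h\cdot e,\qquad\lambda_h=\frac{8\varepsilon}\rho(16\rho)^{h-1},$$

and $\lambda_0=0$. For $h<H$, the cost is deterministic and equals

$$\lambda_h\big[f_{u_{h+1},v_h(e)}(x)+\psi(x)+t\,u_{h+1}\cdot\varphi(x)\big]+2\lambda_{h-1}a.\tag{D.2}$$

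It is convex in $x$ and lies in $[0,3\lambda_h+2\lambda_{h-1}]$. The last cost is Bernoulli with mean $1/4+\lambda_Hv_H(e)+2\lambda_{H-1}a$. Since $\sum_h\lambda_h\le2\lambda_1\le1/20$, the total mean cost is at most $1/2$. Thus A2 holds, and the Bernoulli means lie in $[1/4,1/2]$.

We claim that $V_h(e,a)=K_h+\lambda_hv_h(e)+2\lambda_{h-1}a$ for constants $K_h$. This is clear for $h=H$. If it holds at stage $h+1$, then the identity $\rho\lambda_{h+1}/8=t\lambda_h$ gives

$$\mathbb E[V_{h+1}(e',a')\mid x]=K_h-\lambda_h\big[\psi(x)+t\,u_{h+1}\cdot\varphi(x)\big]$$

for a constant $K_h$. Adding (D.2) yields

$$Q_h(x\mid e,a)=K_h+\lambda_hf_{u_{h+1},v_h(e)}(x)+2\lambda_{h-1}a.$$

This proves the claim and A3. It also shows that a first decision in $T_{u_2}$ loses at least $\lambda_1\rho/4=2\varepsilon$.

*Indistinguishability.* Fix an algorithm with budget $N$. Define a null simulator with the same transitions. At stages $h<H$ it returns the cost $2\lambda_h\psi(x)+2\lambda_{h-1}a$ and its gradient. At stage $H$ it uses $3\rho/8$ in place of $v_H(e)$. It does not depend on $b=(b_1,\dots,b_H)$.

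Let $E_b$ be the event that every query at a stage $h<H$ lies in $T_{u_{h+1}}$ and that the returned first decision lies in $T_{u_2}$. Under the null simulator, the queries and the output are independent of $b$. Hoeffding's inequality and a union bound give

$$\mathbb E_b\,\mathbb P_{\rm null}(E_b^c)\le2(N+1)e^{-d\rho^2/32}.$$

Now restore the true last stage. Each Bernoulli mean changes by $\Delta=\lambda_H\rho/8=\varepsilon(16\rho)^{H-1}$, so each query contributes at most $16\Delta^2/3$ to the Kullback–Leibler divergence. By the chain rule and Pinsker's inequality, the probability of $E_b$ changes by at most $\sqrt{8N\Delta^2/3}$.

Finally, restore the earlier stages. On $T_{u_{h+1}}$, the value and gradient of (D.2) agree with the null answers. This step therefore leaves the probability of $E_b$ unchanged.

The algorithm fails on $E_b$. If it succeeds with probability $2/3$ for every $b$, then

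$$\frac23\le2(N+1)e^{-d\rho^2/32}+\sqrt{8N\Delta^2/3}.$$

One of the two terms is at least $1/3$, which gives (3.5).

For the second bound, take $\rho=8\sqrt{L/d}$. Since $k/8\le d\le k$, the conditions $k\ge CL$ and $\varepsilon\le1/(40\sqrt k)$ ensure that $\rho\le1/32$ and $\varepsilon\le\rho/320$. The first term of the minimum in (3.5) is $e^{2L}$. It exceeds the second, which equals $\varepsilon^{-2}(d/(2^{14}L))^{H-1}$. As $H\ge2$, the remaining constants can be absorbed into $C$. $\square$
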